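# A characterization of the closed set-valued perturbations that preserve metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $F$ be a set-valued mapping between Banach spaces, metrically regular with constant $c$ on a product of two balls, the one in the range space having radius $b$. Under closedness assumptions, He and Xu proved that $F+G$ is metrically regular at the reference point if $G$ is Hausdorff Lipschitz with constant $k<1/c$ and its value at that point has diameter less than $b$. We reach the same conclusion, with the same constant $c/(1-ck)$, from two weaker conditions. The functions $x\mapsto d(p,G(x))$ need to be locally $k$-Lipschitz only where they are positive. Only the boundaries of the nearby values of $G$ need to stay in a ball of radius less than $b$ about the reference value. Thus $G$ may be discontinuous and have unbounded values. If $G$ has closed graph, these conditions are also necessary for the conclusion to hold for every such $F$ with closed graph whose sum with $G$ passes through the reference point. If the graph of $F$ is closed and convex, and $G$ is Hausdorff Lipschitz with closed graph, the size restriction can be replaced by the sharp condition $ck+\beta_G/b<1$, where $\beta_G$ measures the failure of the values of $G$ to be star-shaped.

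**Keywords** Metric regularity · Set-valued perturbation · Lyusternik–Graves theorem · Distance function · Star-shaped set

**Mathematics Subject Classification (2020)** 49J53 · 49K40

## 1 Introduction

Throughout, $X$ and $Y$ are nonzero real Banach spaces. We write $B(x,r)$ for a closed ball, $[x,x']$ for a segment, and $\operatorname{bd}A$ and $\operatorname{diam}A$ for the boundary and the diameter of a set $A$. The distance from $p$ to $A$ is $d(p,A)$, with $d(p,\emptyset)=\infty$. The excess of $C$ over $D$ is $e(C,D):=\sup_{p\in C}d(p,D)$, with $e(\emptyset,D)=0$. A mapping $F:X\rightrightarrows Y$ has graph $\operatorname{gph}F$ and inverse $F^{-1}$. It is lower semicontinuous at $\bar x$ if $d(v,F(x))\to0$ as $x\to\bar x$ for each $v\in F(\bar x)$. A set is locally closed at one of its points if it meets some closed ball around that point in a closed set.

Given $\bar y\in F(\bar x)$, the mapping $F$ is **metrically regular** at $\bar x$ for $\bar y$ with constant $c>0$ if

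$$d(x,F^{-1}(y))\le c\,d(y,F(x))\tag{1}$$

for all $(x,y)$ near $(\bar x,\bar y)$. The infimum of these constants is $\operatorname{reg}(F;\bar x|\bar y)$.

It is enough to verify (1), for some $\gamma>0$, at the pairs $(x,y)\in B(\bar x,\gamma)\times B(\bar y,\gamma)$ with $d(y,F(x))<\gamma$. Indeed, one then has $d(x,F^{-1}(y))\le\|x-\bar x\|+c\|y-\bar y\|\le c\gamma$ near $(\bar x,\bar y)$, which settles the remaining pairs.

When the size of the neighborhood matters, we use the hypothesis

$$d(x,F^{-1}(y))\le c\,d(y,F(x))\quad\text{for all }(x,y)\in B(\bar x,a)\times B(\bar y,b),\tag{2}$$

where $a,b,c>0$. The basic stability result concerns single-valued perturbations (see [4, 9]).

**Theorem 1** (Extended Lyusternik–Graves theorem) *Let $\operatorname{gph}F$ be closed, let $\bar y\in F(\bar x)$, and let (2) hold. If $g:X\to Y$ is Lipschitz near $\bar x$ with constant $k<1/c$, then $F+g$ is metrically regular at $\bar x$ for $\bar y+g(\bar x)$ with constant $c/(1-ck)$.*

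For a set-valued perturbation $G$, the Lipschitz condition

$$e(G(x),G(x'))\le k\|x-x'\|\quad\text{for all }x,x'\text{ near }\bar x\tag{3}$$

is not sufficient [4, Example 5I.1]. Adly, Cibulka and Ngai [1] recovered stability by bounding $\operatorname{diam}G(\bar x)$. He and Xu relaxed their bound as follows.

**Theorem 2** ([8, Theorems 4 and 5]) *Let $\bar y\in F(\bar x)$, $\bar z\in G(\bar x)$ and $H:=F+G$. Suppose that $\operatorname{gph}H$ is locally closed at $(\bar x,\bar y+\bar z)$, or that $\operatorname{gph}F$ and $\operatorname{gph}G$ are closed. If (2) and (3) hold with $ck<1$, and*

$$\operatorname{diam}G(\bar x)<b,\tag{4}$$

*then $H$ is metrically regular at $\bar x$ for $\bar y+\bar z$ with constant $c/(1-ck)$.*

Another approach replaces (4) by the local sum-stability of the pair $(F,G)$; see Durea and Strugariu [5] and Ngai, Tron and Théra [10]. Ioffe [9, Section 4.1] treats mappings $x\mapsto\Psi(x,x)$, with $\Psi$ regular in one variable and Lipschitz in the other. Cibulka [2] proves approximate versions, without completeness, under a diameter bound or under sum-stability. Each of these results requires the perturbing part to be Lipschitz, at least in the sense of Aubin. In the converse direction, the radius theorems [3, 7] fix $F$ and look for a perturbation that destroys its regularity.

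We fix $G$ instead and ask when it preserves the regularity of every $F$ satisfying (2). It is well known (cf. [12]) that (3) amounts to

$$d(p,G(x''))\le d(p,G(x'))+k\|x''-x'\|\tag{5}$$

for all $p\in Y$ and all $x',x''$ near $\bar x$. Only part of this requirement turns out to be relevant.

**Definition 1** Let $U\subset X$ be open and $k\ge0$. The mapping $G$ is **Lipschitz off its graph** on $U$ with constant $k$ if, whenever $x\in U$ and $d(p,G(x))>0$, inequality (5) holds for all $x',x''$ in some neighborhood of $x$. This neighborhood may depend on $x$ and $p$.

Informally, the holes of $G(x)$ move with speed at most $k$, but a hole may be filled abruptly.

Theorem 3 shows that this property can replace (3) in Theorem 2, and that a bound on the boundaries of the values can replace (4). Theorem 4 shows that, for $G$ with closed graph, no weaker condition on $G$ works for all the mappings $F$ in question. Further progress therefore needs more information about $F$, and Theorem 5 treats the case of a convex graph.

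The use of Ekeland's principle in Theorem 3 follows a standard scheme [5, 8, 9, 10]. The additional ingredient is Lemma 1, which compensates for the lack of uniformity in Definition 1. The iteration in Theorem 5 is modeled on the proof of the Robinson–Ursescu theorem [11, 13].

## 2 Necessary and sufficient conditions for stability of local metric regularity

Fix $\bar x\in X$ and $\bar y,\bar z\in Y$, and put $\bar w:=\bar y+\bar z$ and $H:=F+G$. The inclusions $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$ are assumed only where stated.

We use Ekeland's principle [6] in the following form. If $f$ is continuous and bounded below on a complete metric space $(M,\varrho)$ and $m_0\in M$, then some $m\in M$ satisfies $f(m)+\varrho(m,m_0)\le f(m_0)$ and $f(m)\le f(m')+\varrho(m,m')$ for all $m'\in M$.

Definition 1 has two immediate consequences. First, the set $\{x\in U\mid d(p,G(x))>0\}$ is open. Second, if this set contains a segment, then (5) holds for any two points of the segment, by compactness and subdivision.

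**Lemma 1** *Let $G$ be Lipschitz off its graph on $U$ with constant $k$. Let $x\in U$, $z\in G(x)$, $\|u\|=1$ and $h_0>0$ satisfy*

$$d(z+hu,G(x))\ge\tfrac34h\quad\text{for all }h\in(0,h_0].\tag{6}$$

*Then there is $\eta>0$ such that*

$$d(z+hu,G(x'))\le h+k\|x'-x\|$$

*whenever $\|x'-x\|\le\eta$ and $4k\|x'-x\|<h\le h_0$.*

*Proof* Choose $\eta$ such that $B(x,\eta)\subset U$ and $d(z+h_0u,G(\cdot))>0$ on $B(x,\eta)$. Fix $x'$ and $h$ as in the statement. Call $t\in[h,h_0]$ *good* if $d(z+tu,G(\cdot))>0$ on $[x,x']$. Then $h_0$ is good.

If $t$ is good, (5) and (6) give

$$d(z+tu,G(\xi))\ge\tfrac34t-k\|x'-x\|>\tfrac12t\quad\text{for all }\xi\in[x,x'].$$

Hence $\max\{t/2,h\}$ is good as well. After finitely many steps we find that $h$ is good. Now apply (5) with $p=z+hu$, noting that $d(p,G(x))\le h$. □

**Theorem 3** *Let $\bar w\in H(\bar x)$. Suppose that $\operatorname{gph}H$ is locally closed at $(\bar x,\bar w)$, or that $\operatorname{gph}F$ and $\operatorname{gph}G$ are closed. Let $U$ be an open neighborhood of $\bar x$, and let $c>0$, $0\le k<1/c$ and $0\le\rho<b$. Assume that*

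*(i) for every $(x,v)\in\operatorname{gph}F$ with $x\in U$ and $\|v-\bar y\|<b$,*

$$\limsup_{v'\to v,\ v'\ne v}\frac{d(x,F^{-1}(v'))}{\|v'-v\|}\le c;\tag{7}$$

*(ii) $G$ is Lipschitz off its graph on $U$ with constant $k$;*

*(iii) $\operatorname{bd}G(x)\subset B(\bar z,\rho)$ for all $x\in U$.*

*Then $H$ is metrically regular at $\bar x$ for $\bar w$ with constant $\tau:=c/(1-ck)$.*

*Proof* Choose $\gamma>0$ with $\rho+2\gamma\le b$ and $B(\bar x,(2\tau+2)\gamma)\subset U$. If $\operatorname{gph}H$ is locally closed, take $\gamma$ so small that

$$E:=\operatorname{gph}H\cap\big(B(\bar x,(2\tau+2)\gamma)\times B(\bar w,2\gamma)\big)$$

is closed.

Suppose that the conclusion fails. Then there are $x_0\in B(\bar x,\gamma)$ and $y\in B(\bar w,\gamma)$ with $d(y,H(x_0))<\gamma$ and $d(x_0,H^{-1}(y))>\tau d(y,H(x_0))$. Choose $\theta\in(\frac1{2\tau},\frac1\tau)$, $v_0\in F(x_0)$ and $z_0\in G(x_0)$ such that

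$$\|y-v_0-z_0\|<\min\{\gamma,\ \theta\,d(x_0,H^{-1}(y))\}.$$

Since $(k+\theta)c<1$, we can fix $\varepsilon>0$ with

$$(k+\theta)(c+\varepsilon)+11\varepsilon<1.\tag{8}$$

We claim that there are $x\in X$, $v\in F(x)$ and $z\in G(x)$ for which $\delta:=\|y-v-z\|$ satisfies

$$\delta+\theta\|x-x_0\|\le\|y-v_0-z_0\|\tag{9}$$

and

$$\delta\le\|y-v'-z'\|+\theta\|x'-x\|+\varepsilon\big(\|v'-v\|+\|z'-z\|\big)\tag{10}$$

for all $x'\in B(x,\gamma)$, $v'\in F(x')$ and $z'\in G(x')$.

If both graphs are closed, apply Ekeland's principle to $\|y-v'-z'\|$ on the closed set $\{(x',v',z')\mid v'\in F(x'),\ z'\in G(x')\}$. Use the metric induced by the norm $\theta\|x'\|+\varepsilon\|v'\|+\varepsilon\|z'\|$.

Otherwise, apply it to $\|y-w'\|$ on $E$, with the norm $\theta\|x'\|+\varepsilon\|w'\|$ and the starting point $(x_0,v_0+z_0)$. Write the resulting point as $(x,v+z)$ with $v\in F(x)$ and $z\in G(x)$. Then (9) holds, so $\|x-\bar x\|<(2\tau+1)\gamma$. This gives (10) when $v'+z'\in B(\bar w,2\gamma)$. For the other triples, $\|y-v'-z'\|>\gamma>\delta$. The claim is proved.

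By (9), $x\in U$ and $\|x-x_0\|<d(x_0,H^{-1}(y))$, so $0<\delta<\gamma$. Put $u:=(y-v-z)/\delta$. For $h\in(0,\delta]$ and $z'\in G(x)$, inequality (10) with $x'=x$ and $v'=v$ yields

$$\delta\le\delta-h+\|z+hu-z'\|+\varepsilon\big(h+\|z+hu-z'\|\big).$$

As $\varepsilon<1/7$, condition (6) follows with $h_0=\delta$. In particular $z\in\operatorname{bd}G(x)$. By (iii),

$$\|v-\bar y\|\le\|v+z-\bar w\|+\|z-\bar z\|<2\gamma+\rho\le b.$$

Take a sufficiently small $s\in(0,\delta/5]$ and put $v':=v+su$. By (i) there is $x'\in F^{-1}(v')$ with

$$\|x'-x\|\le(c+\varepsilon)s\le\min\{\gamma,\eta\},$$

where $\eta$ comes from Lemma 1. By (8), $k\|x'-x\|<s$. Lemma 1 with $h=4s$ therefore provides $z'\in G(x')$ such that

$$\|z+4su-z'\|\le4s+k(c+\varepsilon)s+\varepsilon s\le5s.$$

Thus $\|z'-z\|\le9s$. Since $y-v'-z'=(\delta-5s)u+(z+4su-z')$, we also have

$$\|y-v'-z'\|\le\delta-s+k(c+\varepsilon)s+\varepsilon s.$$

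Inserting these estimates into (10) and dividing by $s$ gives $1\le(k+\theta)(c+\varepsilon)+11\varepsilon$. This contradicts (8). □

Theorem 3 contains both cases of Theorem 2. Indeed, for small $U$, (2) implies (i) and (3) implies (ii). Moreover, (3) gives

$$G(x)\subset B\big(\bar z,\ e(G(\bar x),\{\bar z\})+k\|x-\bar x\|\big).$$

So (iii) already follows from $e(G(\bar x),\{\bar z\})<b$, which is weaker than (4) when $\bar z\in G(\bar x)$.

We turn to necessity. The next lemma converts a violation of (5) into a point from which $G$ recedes at speed at least $k$.

**Lemma 2** *Let $\operatorname{gph}G$ be closed and $k>0$. Suppose that $p\notin G(\xi)$ for all $\xi\in[x',x'']$ and*

$$d(p,G(x''))>d(p,G(x'))+k\|x''-x'\|.\tag{11}$$

*Put $\nu:=(x''-x')/\|x''-x'\|$. For each $\varepsilon\in(0,1)$ there are $x\in[x',x'']\setminus\{x''\}$, $z\in G(x)$, a unit vector $u\in Y$ and $h_0,T>0$ such that*

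$$d(z+hu,G(x+t\nu))\ge(1-\varepsilon)h+kt\quad\text{for all }h\in(0,h_0],\ t\in[0,T].\tag{12}$$

*Proof* Let $L:=\|x''-x'\|$. Choose $k'>k$ and $z'\in G(x')$ with $\|z'-p\|<d(p,G(x''))-k'L$. For $\eta>0$, apply Ekeland's principle to $f(t,\zeta):=\|\zeta-p\|-k't$ on the closed set

$$\{(t,\zeta)\mid0\le t\le L,\ \zeta\in G(x'+t\nu)\},$$

with the norm $\eta(|t|+\|\zeta\|)$ and the starting point $(0,z')$. The resulting point $(t_1,z)$ satisfies $f(t_1,z)\le f(0,z')$, and hence $t_1<L$. Set

$$x:=x'+t_1\nu,\quad T:=L-t_1,\quad h_0:=\|p-z\|>0,\quad u:=(p-z)/h_0.$$

Let $h\in(0,h_0]$, $t\in[0,T]$ and $\zeta\in G(x+t\nu)$, and put $D:=\|z+hu-\zeta\|$. Ekeland's inequality gives

$$h_0\le\|\zeta-p\|-k't+\eta(t+\|\zeta-z\|)\le h_0-h+D-k't+\eta(t+h+D).$$

So $(1+\eta)D\ge(1-\eta)h+(k'-\eta)t$. This yields (12) if $\eta$ is chosen small enough in terms of $\varepsilon$, $k$ and $k'$. □

Let $\ell(G)$ be the infimum of the $k\ge0$ for which (ii) holds on some open neighborhood of $\bar x$. Let $r(G)$ be the infimum of the $\rho\ge0$ for which (iii) holds on some such neighborhood. Here $\inf\emptyset=\infty$.

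**Theorem 4** *Let $\operatorname{gph}G$ be closed, $\bar z\in G(\bar x)$ and $a,b,c>0$. Let $\mathcal F$ be the family of all $F:X\rightrightarrows Y$ with closed graph that satisfy (2) and $\bar w\in F(\bar x)+G(\bar x)$. The following are equivalent:*

*(a) $F+G$ is metrically regular at $\bar x$ for $\bar w$ for every $F\in\mathcal F$;*

*(b) $c\,\ell(G)<1$ and $r(G)<b$.*

*If $G$ is lower semicontinuous at $\bar x$, they are also equivalent to*

*(a′) $F+G$ is metrically regular at $\bar x$ for $\bar w$ for every $F\in\mathcal F$ with $\bar y\in F(\bar x)$.*

*Finally, if (b) holds and $\ell(G)>0$, then*

$$\max_{F\in\mathcal F}\operatorname{reg}(F+G;\bar x|\bar w)=\frac{c}{1-c\,\ell(G)}.$$

*Proof* By Theorem 3, (b) implies (a), and every modulus is then at most $c/(1-c\,\ell(G))$. Clearly (a) implies (a′). From now on assume either that (a) holds, or that (a′) holds and $G$ is lower semicontinuous at $\bar x$.

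*Step 1: a test branch.* Suppose that (12) holds, with $z\in G(x)$ and unit vectors $u,\nu$. Define a $c$-Lipschitz function $S:Y\to B(x,T)$ by

$$S(v):=x+\min\{c\|v+z-\bar w\|,T\}\,\nu.$$

Let $F$ be any mapping with $F^{-1}(v)\cap B(x,T)=\{S(v)\}$ for all $v$. Then $\bar w-z\in F(x)$, so $\bar w\in H(x)$. We claim that if $H$ is metrically regular at $x$ for $\bar w$ with constant $\tau$, then

$$ck<1\quad\text{and}\quad\tau\ge\frac{c(1-\varepsilon)}{1-ck}.\tag{13}$$

For small $h>0$, the point $y:=\bar w+hu$ satisfies $d(x,H^{-1}(y))\le\tau h<T$. Take any $\xi\in H^{-1}(y)$ with $t:=\|\xi-x\|<T$, and write $y=v+\zeta$ with $v\in F(\xi)$ and $\zeta\in G(\xi)$. Then $\xi=S(v)=x+t\nu$, and (12) gives

$$t/c=\|v+z-\bar w\|=\|z+hu-\zeta\|\ge(1-\varepsilon)h+kt.$$

Hence $ck<1$ and $t\ge c(1-\varepsilon)h/(1-ck)$. Taking the infimum over $\xi$ proves (13).

*Step 2: if $0<k<\ell(G)$, $\varepsilon\in(0,1)$ and $\gamma>0$, then (12) can be achieved with $0<\|x-\bar x\|<\gamma$.*

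The condition in Definition 1 fails, with constant $k$, at some pair $(\hat x,p)$ with $\|\hat x-\bar x\|<\gamma$ and $p\notin G(\hat x)$. As the graph is closed, $p\notin G(\xi)$ for all $\xi$ in a ball around $\hat x$. Hence the open ball of radius $\gamma$ about $\bar x$ contains a segment $[x',x'']$ satisfying the hypotheses of Lemma 2.

If $\bar x$ lies strictly between $x'$ and $x''$, then one of the two subsegments determined by $\bar x$ satisfies (11), and we pass to it. If now $x'\ne\bar x$, Lemma 2 gives the claim. So let $x'=\bar x$. If

$$\liminf_{t\downarrow0}d(p,G(\bar x+t\nu))\le d(p,G(\bar x)),$$

we can replace $x'$ by a suitable point $\bar x+t\nu$, $t>0$, without losing (11). Lemma 2 again gives the claim.

In the remaining case $G$ is not lower semicontinuous at $\bar x$, so (a) is in force. For small $t>0$, inequality (11) then holds on $[\bar x,\bar x+t\nu]$ with $\max\{k,1/c\}$ in place of $k$. Lemma 2 gives (12) with this larger constant. If its point $x$ were $\bar x$, then $F:=S^{-1}$ would belong to $\mathcal F$, and (a) would contradict (13). Thus $x\ne\bar x$, and Step 2 is complete.

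*Step 3: $c\,\ell(G)<1$.* We may assume $\ell(G)>0$. Choose positive numbers $k_n$ increasing strictly to $\kappa:=\min\{\ell(G),1/c\}$, and $\varepsilon_n\downarrow0$ in $(0,1)$. By Step 2, (12) holds with $k_n,\varepsilon_n$ at points $x_n$ satisfying

$$0<\|x_{n+1}-\bar x\|\le\tfrac14\|x_n-\bar x\|.$$

Decrease the corresponding $T_n$ so that $T_n\le\frac12\|x_n-\bar x\|$. The balls $B(x_n,T_n)$ are then pairwise disjoint and miss $\bar x$. With the functions $S_n$ from Step 1, define $F$ by

$$F^{-1}(v):=\{\bar x\}\cup\{S_n(v)\mid n\ge1\}.$$

Every branch is $c$-Lipschitz, so (1) holds on all of $X\times Y$. The graph is closed, because the balls accumulate only at $\bar x$ and $F(\bar x)=Y$. Thus $F\in\mathcal F$ and $\bar y\in F(\bar x)$.

By assumption, $H$ is metrically regular at $\bar x$ for $\bar w$. Any constant $\tau$ for this property also works at $x_n$ for $\bar w$ when $n$ is large. Hence $\tau\ge c(1-\varepsilon_n)/(1-ck_n)$ by (13). Letting $n\to\infty$ shows that $c\kappa<1$. So $\kappa=\ell(G)$ and $\tau\ge c/(1-c\,\ell(G))$. This also proves the formula for the maximum.

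*Step 4: $r(G)<b$.* Suppose that $r(G)\ge b$. For each $n>1/b$ there are $x_n$ arbitrarily close to $\bar x$ and $z_n\in\operatorname{bd}G(x_n)$ with $\|z_n-\bar z\|>b-1/n$.

We may take $x_n\ne\bar x$. Indeed, let $z\in\operatorname{bd}G(\bar x)$ and $\eta>0$, and choose $p\notin G(\bar x)$ with $\|p-z\|<\eta$. Since $\ell(G)<\infty$, we have $0<d(p,G(x))<\eta$ for all $x$ near $\bar x$. For these $x$, the set $\operatorname{bd}G(x)$ meets $B(z,2\eta)$.

We can therefore choose the $x_n$ distinct, with $0<\|x_n-\bar x\|\le c/n$. Put

$$w_n:=\bar w+\frac2n\,\frac{\bar z-z_n}{\|\bar z-z_n\|},\qquad v_n:=w_n-z_n,$$

so that $\|v_n-\bar y\|>b+1/n$. Let $F(\bar x):=Y$, $F(x_n):=\{v_n\}$, and $F(x):=\emptyset$ elsewhere. The graph of $F$ is closed. For $y\in B(\bar y,b)$,

$$d(x_n,F^{-1}(y))\le\|x_n-\bar x\|\le c/n\le c\|y-v_n\|.$$

Hence $F\in\mathcal F$ and $\bar y\in F(\bar x)$.

Now $w_n$ is a boundary point of the closed set $H(x_n)$, and $x_n$ is isolated in the domain of $H$. If $y\to w_n$ with $y\notin H(x_n)$, then $d(y,H(x_n))\to0$ while $d(x_n,H^{-1}(y))$ stays bounded away from zero. Since $(x_n,w_n)\to(\bar x,\bar w)$, the mapping $H$ is not metrically regular at $\bar x$ for $\bar w$. This is a contradiction. □

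Lower semicontinuity cannot be omitted from the statement about (a′). If $G(\bar x)=B(\bar z,2b)$ and $G(x)=\emptyset$ elsewhere, then (a′) holds but (b) fails.

For values with empty interior, Theorem 4 shows that the Hausdorff Lipschitz condition is itself necessary. In particular, it gives a converse of Theorem 1 for continuous $g$.

**Corollary 1** *In Theorem 4, suppose that $G(x)$ has empty interior for all $x$ near $\bar x$. Then (a) holds if and only if (3) holds for some $k<1/c$ and $e(G(\bar x),\{\bar z\})<b$.*

*Proof* Sufficiency was noted after Theorem 3. Assume (a). Since $G(\bar x)=\operatorname{bd}G(\bar x)$, we have $e(G(\bar x),\{\bar z\})\le r(G)<b$. Let $U$ be an open ball about $\bar x$ on which the values have empty interior and (ii) holds with some $k<1/c$. Fix $p$ and put $f:=d(p,G(\cdot))$.

The function $f$ is continuous at each of its zeros $\xi\in U$. To see this, take $p'\notin G(\xi)$ arbitrarily close to $p$. Then $d(p',G(\cdot))$ is continuous at $\xi$, so $\limsup_{x\to\xi}f(x)\le2\|p-p'\|$.

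Let $x,x'\in U$, $p\in G(x)$ and $f(x')>0$. Let $\xi$ be the zero of $f$ on $[x,x']$ nearest to $x'$. For $\xi'$ strictly between $\xi$ and $x'$, (5) gives $f(x')\le f(\xi')+k\|x'-x\|$. Letting $\xi'\to\xi$ proves (3). □

*Remark 1* Hypothesis (i) is necessary in a similar sense. Let $\operatorname{gph}F$ be closed and $F(\bar x)\ne\emptyset$. Suppose that the conclusion of Theorem 3 holds for every $G$ with closed graph and $\bar w\in H(\bar x)$ that satisfies (ii) with $k=0$ and (iii) with some $\rho<b$. Then, for each $b'\in(0,b)$, condition (i) holds with $b'$ in place of $b$ on some neighborhood of $\bar x$.

Otherwise (7) fails at points $(x_n,v_n)\in\operatorname{gph}F$ with $x_n\to\bar x$ and $\|v_n-\bar y\|<b'$. If some $x_n$ equals $\bar x$, take $G\equiv\{\bar w-v_n\}$. If not, pass to a subsequence and choose disjoint open balls $W_n$ about $x_n$ that miss $\bar x$. Put $G:=\{\bar w-v_n\}$ on $W_n$ and $G:=Y$ elsewhere. In both cases $H=F+\bar w-v_n$ near $x_n$, so $H$ is not metrically regular at $\bar x$ for $\bar w$ with constant $c$.

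The following perturbation is covered by Theorem 3, although it has infinite diameter and lacks even the Aubin property.

*Example 1* Let $X=Y=\mathbb R$, $\bar x=\bar y=\bar z=0$, $k\ge0$ and $I_n:=(2^{-n-1},2^{-n})$. Define

$$G(x):=k\sin x+\Big(\mathbb R\setminus\bigcup\{I_n\mid n\ge3,\ x\ne1/n\}\Big).$$

The complement of $\operatorname{gph}G$ is the union of the open sets $\{(x,p)\mid x\ne1/n,\ p-k\sin x\in I_n\}$, $n\ge3$. On the $n$th set, $d(p,G(x))$ is the distance from $p-k\sin x$ to the endpoints of $I_n$. So $G$ has closed graph and is Lipschitz off its graph with constant $k$. Also $\operatorname{bd}G(x)\subset B(0,\frac18+k|x|)$.

By Theorem 3, $F+G$ is metrically regular at $0$ for $0$ with constant $c/(1-ck)$ whenever $F$ has closed graph, $0\in F(0)$, and (2) holds with $b>\frac18$ and $ck<1$.

On the other hand, $\operatorname{diam}G(0)=\infty$. The midpoint $p_n$ of $k\sin(1/n)+I_n$ belongs to $G(1/n)$, whereas $d(p_n,G(x))\to2^{-n-2}$ as $x\to1/n$, $x\ne1/n$. Since $(1/n,p_n)\to(0,0)$, the mapping $G$ does not have the Aubin property at $(0,0)$.

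## 3 Stability of local metric regularity for mappings with convex graph

By Theorem 4, even adding a long constant segment can destroy regularity. When $\operatorname{gph}F$ is convex, the shape of the values of $G$ can compensate for their size. The Lipschitz condition and the size condition then merge into one inequality.

**Theorem 5** *Let $\operatorname{gph}F$ be closed and convex, let $\operatorname{gph}G$ be closed, let $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$, and let (2) hold. Suppose that there are $R>cb$, $\rho\in[0,b)$ and a neighborhood $U$ of $\bar x$ such that*

$$e\big((1-\lambda)G(x)+\lambda\bar z,\ G(x')\big)\le\lambda\rho\tag{14}$$

*for all $\lambda\in(0,1]$ and $x,x'\in U$ with $\|x'-x\|\le\lambda R$. Then $H$ is metrically regular at $\bar x$ for $\bar w$ with constant $\tau:=R/(b-\rho)$.*

*Proof* For $\gamma>0$ put $R':=cb+(2+\tau)\gamma$ and $q:=(\rho+2\gamma)/b$. Fix $\gamma$ so small that

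$$R'\le R,\qquad q<1,\qquad R'/b\le\tau(1-q),\qquad B(\bar x,(1+\tau)\gamma)\subset U.$$

Let $x_0\in B(\bar x,\gamma)$, $y\in B(\bar w,\gamma)$, $v_0\in F(x_0)$ and $z_0\in G(x_0)$ satisfy $\delta_0:=\|y-v_0-z_0\|<\gamma$. It suffices to find a point of $H^{-1}(y)$ within distance $\tau\delta_0$ of $x_0$.

We construct $x_n$, $v_n\in F(x_n)$ and $z_n\in G(x_n)$ with

$$\delta_n:=\|y-v_n-z_n\|\le q^n\delta_0,\qquad\|x_n-x_0\|\le\tau(1-q^n)\delta_0.$$

If $\delta_n=0$, we are done. Otherwise put $u_n:=(y-v_n-z_n)/\delta_n$ and $\lambda_n:=\delta_n/(b+\delta_n)$. By (2) there is $\xi_n\in F^{-1}(\bar y+bu_n)$ with $\|\xi_n-\bar x\|\le cb+\gamma$. By convexity,

$$(x_{n+1},v_{n+1}):=(1-\lambda_n)(x_n,v_n)+\lambda_n(\xi_n,\bar y+bu_n)\in\operatorname{gph}F.$$

Moreover,

$$\|x_{n+1}-x_n\|\le\lambda_nR'\le\tau(1-q)q^n\delta_0.$$

This gives the required bound on $\|x_{n+1}-x_0\|$, and $x_n,x_{n+1}\in U$. By (14) there is $z_{n+1}\in G(x_{n+1})$ within distance $\lambda_n(\rho+\gamma)$ of $(1-\lambda_n)z_n+\lambda_n\bar z$. Since $(1-\lambda_n)\delta_n=\lambda_nb$,

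$$y-v_{n+1}-(1-\lambda_n)z_n-\lambda_n\bar z=\lambda_n(y-\bar w).$$

Hence $\delta_{n+1}\le\lambda_n(\rho+2\gamma)\le q\delta_n$, which completes the induction.

If the process does not stop, $(x_n)$ converges to some $x$ with $\|x-x_0\|\le\tau\delta_0$. We have $\|v_n-\bar y\|\le\max\{\|v_0-\bar y\|,b\}$ and $\sum\lambda_n<\infty$, so $(v_n)$ converges to some $v$. Then $z_n\to y-v$, and closedness of the graphs gives $y\in H(x)$. □

To compare this with Theorem 2, define for $A\subset Y$

$$\beta(A):=\sup_{0<\lambda\le1}\frac{e\big((1-\lambda)A+\lambda\bar z,\ A\big)}{\lambda},\qquad\beta_G:=\inf_{\gamma>0}\ \sup_{x\in B(\bar x,\gamma)}\beta(G(x)).$$

Always $\beta(A)\le e(A,\{\bar z\})$, but $\beta(A)$ can be small for unbounded sets. For convex $A$ one has $\beta(A)\le d(\bar z,A)$. If $A=A_1+A_2$, where $A_1$ is star-shaped about $\bar z$ and $A_2\subset B(0,r)$, then $\beta(A)\le r$.

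**Corollary 2** *Let $\operatorname{gph}F$ be closed and convex, let $\operatorname{gph}G$ be closed, and let $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)$. If (2) and (3) hold and $ck+\beta_G/b<1$, then*

$$\operatorname{reg}(H;\bar x|\bar w)\le\frac{c}{1-ck-\beta_G/b}.\tag{15}$$

*Proof* For $\beta'>\beta_G$ and $R>cb$, the triangle inequality for the excess gives (14) near $\bar x$ with $\rho=\beta'+kR$. Apply Theorem 5 and let $\beta'\downarrow\beta_G$ and $R\downarrow cb$. □

If $G$ has convex values, (3) gives $\beta_G=0$, and no size restriction remains. This special case is close to what one obtains by combining the Robinson–Ursescu theorem with [9, Section 4.1]. We do not claim that (14) is necessary. However, the last example shows that the threshold in Corollary 2 and the bound (15) are both sharp.

*Example 2* Let $X=\mathbb R$, let $Y=\mathbb R^2$ with the norm $|v_1|+|v_2|$, and let all reference points be zero. Fix $\alpha\in(0,1)$ and $k\in[0,1-\alpha]$. Define

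$$f(v):=\max\Big\{v_2-\alpha v_1,\ \frac{v_2-\alpha}{1-\alpha}\Big\},\qquad F(x):=\{v\mid f(v)\le x\}.$$

The graph of $F$ is closed and convex. On the unit ball the first term of the maximum is the larger one. So for $\|y\|\le1$ and $v\in F(x)$,

$$f(y)=y_2-\alpha y_1\le x+\|y-v\|.$$

Thus (2) holds with $b=c=1$.

Put

$$G(x):=\big(\{(0,0)\}\cup\{(-t,-\alpha)\mid t\ge0\}\big)-(0,kx).$$

Then $G$ has closed graph and satisfies (3). We have $\beta(G(x))\le\alpha+k|x|$, and distant points of the ray show that $\beta(G(0))\ge\alpha$. Hence $\beta_G=\alpha$.

Let $m:=1-k-\alpha\ge0$ and $x\le0$. The ray contributes the half-plane $\{y_2\le mx\}$ to $H(x)$. Any point $(0,y_2)$ contributed by the isolated point of $G(x)$ satisfies $y_2\le(1-k)x\le mx$. Therefore $(0,y_2)\in H(x)$ if and only if $y_2\le mx$.

For $x<0$, $h>0$ and $y:=(0,mx+h)$, it follows that

$$d(y,H(x))\le h,\qquad d(x,H^{-1}(y))\ge\min\{|x|,\ h/m\},$$

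where $h/0:=\infty$. Let $h\downarrow0$ and then $x\uparrow0$. If $m>0$, equality holds in (15). If $m=0$, that is, if $ck+\beta_G/b=1$, then $H$ is not metrically regular at $0$ for $0$.
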